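# Two-sided spectral bounds and coupling-robust convergence for block-preconditioned multiphysics physics-informed neural networks

Claude

*Autonomous unpublished manuscript*

*Preprint. January 2027.*

## Abstract

Multiphysics physics-informed neural networks (PINNs) become harder to train as the coupling between equations grows. Park, Kim and Hong proved that, with $S$ networks, block-diagonal Gauss–Newton (GN) preconditioning keeps the largest eigenvalue of the neural tangent kernel at most $S$. This gives a stable step size but no rate of convergence. We determine the entire spectrum for networks wide enough to interpolate derivatives at the collocation points. Its sharp lower and upper limits over all loss weights are two integers $\nu\le\Delta\le S$ that can be read off from the equations. When $\nu\ge1$, coupling-independent two-sided bounds also hold for Kronecker-structured preconditioners, without assuming that they equal the GN blocks. For linear systems, we deduce convergence of suitably scaled and damped training, with width, step size and rate independent of the coupling. Because interpolation can produce a wrong solution, we also treat collocation sets fine enough to control the true residual. There, the best conditioning that loss weights can achieve is governed by the Perron root of a small interaction matrix, and no stable block-diagonal preconditioner removes this dependence. For the linearized Nernst–Planck–Poisson system with Debye length $\varepsilon$, the condition number has order $\varepsilon^{-4}$ with equal weights, $\varepsilon^{-2}$ with optimal weights, and $1$ in electrochemical variables.

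## 1 Introduction

PINNs [1] solve partial differential equations (PDEs) by minimizing residuals at collocation points. Their training speed is closely tied to the spectrum of the neural tangent kernel (NTK) [2], which has motivated the use of second-order and Kronecker-factored optimizers [3, 4].

The convergence theory of these optimizers mostly concerns regression or a single equation. For wide regression networks, Karakida and Osawa [5] showed that layer-wise and certain Kronecker-factored natural gradients have a kernel proportional to the identity. For PINNs, Xu et al. [6] and Riedl et al. [7] proved convergence for a scalar PDE using the full GN matrix. A recent two-level GN method [8] has two-sided bounds for blocks that correspond to spatial patches.

The closest work is that of Park, Kim and Hong [9], in which blocks correspond to physical fields. They proved that the spectral radius of the NTK grows as $\Omega(\gamma^2)$ with the coupling strength $\gamma$, whereas the block GN kernel satisfies $\lambda_{\max}(K_P)\le S$. Their extension to the SOAP optimizer assumes that its blocks equal the layer-wise GN matrices. Their constant iteration count uses the identity $K_P=SI$, which fails whenever a field is absent from an equation, as happens in all four of their benchmarks. They leave open a convergence theorem, a weighted theory beyond one-way coupling, and a characterization of the Nernst–Planck–Poisson case.

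We aim to (i) replace the one-sided bound by sharp bounds at both ends of the spectrum and (ii) determine when these bounds lead to an accurate solution at a coupling-independent rate.

**Contributions.**

1. For interpolating networks we compute $K_P$ exactly and prove $\nu I\preceq K_P\preceq\Delta I$. Both constants are optimal over the loss weights for every system, linear or nonlinear (Theorem 1).
2. We prove two-sided bounds for Kronecker-structured preconditioners without the exactness assumption of [9] (Theorem 2).
3. We prove convergence of the training iteration itself, with all layers updated (Theorem 3), and bound the true residual (Corollary 1).
4. For well-posed linear systems and fine collocation sets, we characterize coupling robustness by a Perron root (Theorem 4 and Proposition 2). We find its order on all three 1D benchmarks of [9], linearizing the nonlinear one at its solution (Theorem 5).

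## 2 Background

### 2.1 Multiphysics PINNs

Let $\Omega\subset\mathbb R^d$ be a bounded domain of unit volume. We represent the fields as

$$\hat u_k=g_k+\chi\,\mathcal N_k(\cdot\,;\theta_k),\qquad k=1,\dots,S. \tag{1}$$

Each $\mathcal N_k$ is a scalar tanh network with at most $L$ affine layers and $p_k$ parameters of its own. The fixed smooth functions $g_k$ and $\chi$ impose the boundary conditions, and $\chi$ does not vanish at the distinct collocation points $x_1,\dots,x_N$. The choice $g_k=0$, $\chi=1$ gives the interior Jacobian studied in [9].

The *jet* $ju(x)\in\mathbb R^q$ lists the derivatives of $u$ of order at most $s$, so $q=\binom{d+s}{s}$. There are $M$ residuals

$$\mathcal R_i[\hat u](x)=F_i\big(x,j\hat u_1(x),\dots,j\hat u_S(x)\big),$$

with each $F_i$ smooth. The system is *linear* if $F$ is affine in the jets. Given weights $w_i>0$, the loss is $\frac12\|r\|^2$, where $r_{i,n}=w_i\mathcal R_i[\hat u](x_n)/\sqrt N$. We write $J=[J_1,\dots,J_S]$ for the Jacobian of $r$, partitioned by network.

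### 2.2 Block and Kronecker Preconditioners

We store each bias as an extra column of its weight matrix. Let $J_{kl}$ be the part of $J_k$ belonging to layer $l$, and put $H_{kl}=J_{kl}^\top J_{kl}$. Each row of $J_{kl}$ can be reshaped into a matrix $G$ of the same size as the weight matrix. Summing over rows gives the Kronecker factors $\mathsf L=\sum GG^\top$ and $\mathsf R=\sum G^\top G$.

**Table 1.** Block-diagonal preconditioners $B$ and the constants $c_B$ of Theorem 2.

| Preconditioner | Blocks of $B$ | $c_B$ |
|---|---|---|
| Block GN | $J_k^\top J_k$ | $1$ |
| Layer-wise GN | $H_{kl}$ | $L$ |
| One-sided Kronecker | $I\otimes\mathsf R$, acting as $X\mapsto X\mathsf R$ | $qL$ |
| SOAP with GN statistics | diagonal part of $H_{kl}$ in a product of orthonormal eigenbases of $\mathsf L$ and $\mathsf R$ | $\max_kp_k$ |

The last row applies the settled-phase model of Adam from [9] in the eigenbasis of SOAP [4]. It is a variant of the eigenvalue-corrected factorization of George et al. [10].

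## 3 Benchmark Systems

We use the benchmarks of [9], with $\gamma\ge1$ and $0<\varepsilon\le1$. The 1D systems are posed on $(0,1)$ with Dirichlet data, and we take $\chi=x(1-x)$.

**Thermoelasticity.** The equations are $-T''=f_T$ and $-u''+\gamma T'=f_u$. The solution is $T^*=1+\sin\pi x$, $u^*=\sin2\pi x$.

**Reaction–diffusion (RD).** The concentrations $c=(c_A,c_B,c_C)$ satisfy

$$-c''+Qc=f,\qquad Q=\begin{pmatrix}\gamma&-1&0\\-\gamma&1+\gamma&-1\\0&-\gamma&1\end{pmatrix}.$$

**Nernst–Planck–Poisson (NP+P).** The equations are

$$c_+''+(c_+\phi')'=0,\qquad c_-''-(c_-\phi')'=0,\qquad\varepsilon^2\phi''+c_+-c_-=0.$$

The solution has $c_\pm=e^{\mp\phi}$, where $\varepsilon^2\phi''=2\sinh\phi$, $\phi(0)=1$ and $\phi(1)=0$.

**Electro-osmotic flow (EOF).** The 2D NP+P equations are supplemented by $\nabla^2\mathbf u-\nabla p+(c_+-c_-)\hat x=0$ and $\nabla\cdot\mathbf u=0$. One network outputs $(\mathbf u,p)$, so $S=4$ and $M=6$.

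## 4 Theoretical Analysis

### 4.1 Setup and Notation

The preconditioned NTK is $K_B=JB^+J^\top$, and we write $K_P$ when $B$ is block GN. As noted in [9, Lemma 1],

$$K_P=\sum_kJ_k(J_k^\top J_k)^+J_k^\top=\sum_kP_k,$$

where $P_k$ is the orthogonal projector onto $\operatorname{col}J_k$.

Let $V_k(x_n)\subset\mathbb R^M$ be the range of the $M\times q$ matrix $\partial F/\partial(j\hat u_k)$ at $x_n$. We say that network $k$ *enters* row $(i,n)$ if $V_k(x_n)$ is not orthogonal to $e_i$. It *controls* that row if $e_i\in V_k(x_n)$, that is, if some first-order change of its jet changes residual $i$ and no other. Define

$$\Delta=\max_{i,n}\#\{k\text{ entering }(i,n)\},\qquad\nu=\min_{i,n}\#\{k\text{ controlling }(i,n)\}.$$

Then $0\le\nu\le\Delta\le S$, and neither number depends on the weights. For example, every system $-\nabla^2u_i=f_i(x,u,\nabla u)$ has $\nu\ge1$, however strong or nonlinear the coupling is.

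**Assumption 1 (Interpolation).** For each $k$, the affine map from the output-layer parameters of $\mathcal N_k$ to $(j\hat u_k(x_n))_{n\le N}\in\mathbb R^{qN}$ is onto.

**Lemma 1 (Interpolation is generic).** *Suppose that all hidden layers have width at least $d$ and the last has width at least $qN$. Then Assumption 1 holds for almost every $\theta$.*

The proof is in Appendix A.1.

### 4.2 The Exact Spectrum of the Block GN Kernel

Write $\Pi[V]$ for the orthogonal projector onto $V$, and $wV$ for $\operatorname{diag}(w)V$.

**Theorem 1 (Sharp two-sided GN bound).** *For every system, every $\theta$ and all weights, $K_P\preceq\Delta I$. Under Assumption 1,*

$$K_P=\bigoplus_{n=1}^N\ \sum_{k=1}^S\Pi[wV_k(x_n)], \tag{2}$$

*and*

$$\inf_w\lambda_{\min}(K_P)=\nu,\qquad\sup_w\lambda_{\max}(K_P)=\Delta. \tag{3}$$

*Proof.* By the chain rule,

$$\operatorname{col}J_k\subset\bigoplus_nwV_k(x_n). \tag{4}$$

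Let $E_k$ be the coordinate projector onto the rows that network $k$ enters. Then (4) gives $P_k\preceq E_k$, so $K_P\preceq\sum_kE_k\preceq\Delta I$.

Under Assumption 1, the output-layer columns alone span the right side of (4). This proves (2). It also shows that $P_k$ dominates the coordinate projector onto the rows that network $k$ controls. Summing over $k$ gives $K_P\succeq\nu I$.

For sharpness, fix a row $(i,n)$, set $w_i=t$, and set the other weights to one. If $V=V_k(x_n)\ne\{0\}$, the corresponding diagonal entry of $P_k$ is

$$\|\Pi[wV]e_i\|^2=\max_{0\ne v\in V}\frac{t^2v_i^2}{t^2v_i^2+\|v_{-i}\|^2},$$

where $v_{-i}$ omits coordinate $i$. If network $k$ enters the row, this tends to $1$ as $t\to\infty$. If it does not control the row, then $v\mapsto v_{-i}$ is injective on $V$. In that case $|v_i|\le C\|v_{-i}\|$ on $V$, and the entry tends to $0$ as $t\to0$.

The diagonal entry of $K_P$ therefore tends to the number of entering networks as $t\to\infty$, and to the number of controlling networks as $t\to0$. Diagonal entries lie between the extreme eigenvalues, so (3) follows. ∎

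**Remark 1 (Scope).** The proof only needs the derivative of the jets with respect to all of $\theta_k$ to be onto. It also covers networks with several outputs, whose jets are stacked. The upper bound is a coloring argument of the kind used in subspace correction [11, 8].

**Remark 2 (Necessity of $\nu\ge1$).** By (3), the best lower bound valid for all weights is either zero or at least one. The first case occurs. For the two-field cross-diffusion system $(I+\gamma\mathbf 1\mathbf 1^\top)u''=f$ with equal weights, (2) gives $\lambda_{\min}(K_P)=1/(\gamma^2+(1+\gamma)^2)$.

### 4.3 Kronecker Preconditioners Satisfy Both Bounds

**Theorem 2 (Two-sided Kronecker bound).** *Let $B$ be any preconditioner in Table 1. For every system, every $\theta$ and all weights, $K_B\preceq c_B\Delta I$. The same bound holds for $J(B+\mu I)^{-1}J^\top$ with $\mu>0$. Under Assumption 1,*

$$\nu I\preceq K_P\preceq K_B\preceq c_B\Delta I.$$

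*Proof.* Suppose that a block $B'$ belongs to network $k$ and that its Jacobian columns $J'$ satisfy $J'^\top J'\preceq cB'$. Its contribution to the kernel, damped or not, has norm at most $c$ and range inside that of $E_k$. The contribution is therefore at most $cE_k$. For GN blocks, $c=1$.

For the one-sided Kronecker block, backpropagation writes the gradient of $\hat u_k(x)$ with respect to a weight matrix as $y(x)a(x)^\top$, where $a$ is the input to the layer. Each row matrix $G$ is a linear combination of derivatives of $ya^\top$ of order at most $s$ at one point $x_n$. By the Leibniz rule, its row space lies in the span of the $q$ derivatives of $a$ at $x_n$. Hence $\operatorname{rank}G\le q$, whatever the coefficients of the PDE are. As in the rank inequality of Gupta et al. [3], Cauchy–Schwarz applied to the singular values of $GX^\top$ gives

$$\langle G,X\rangle^2=(\operatorname{tr}GX^\top)^2\le q\,\|GX^\top\|_F^2.$$

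Summing over rows yields $H_{kl}\preceq q(I\otimes\mathsf R)$, so $c=q$.

For SOAP, a positive semidefinite matrix of order $m$ is at most $m$ times its diagonal part, in any orthonormal basis. We may thus take $c$ to be the number of parameters in the layer. Summing over blocks proves all the upper bounds.

An output layer has a single row. There $\mathsf L$ is a scalar and $\mathsf R=H_{kl}$, so each of the three layer-wise blocks equals $H_{kl}$. Under Assumption 1 this layer contributes exactly $P_k$, and all other layers contribute positive semidefinite terms. ∎

**Remark 3 (Shampoo).** Gupta et al. [3] prove that $H_{kl}\preceq q(\mathsf L\otimes\mathsf R)^{1/2}$ when every $G$ has rank at most $q$. The upper bound $qL\Delta$ therefore also holds for $B=\operatorname{blkdiag}(\mathsf L\otimes\mathsf R)^{1/2}$, the form listed in [9, Table 1]. We claim no lower bound for that form.

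### 4.4 Training Converges at a Coupling-independent Rate

We use the output scaling of Chizat et al. [12], which is a special case of (1):

$$\hat u_k=g_k+\alpha\chi\big(\mathcal N_k(\cdot\,;\theta_k)-\mathcal N_k(\cdot\,;\theta_{0,k})\big). \tag{5}$$

With $b=c_B\max_\theta\Delta$, all layers are trained by the damped iteration

$$\theta_{t+1}=\theta_t-\tfrac1b\big(B(\theta_t)+\alpha^2\mu I\big)^{-1}J(\theta_t)^\top r_t,\qquad r_t=r(\theta_t). \tag{6}$$

The quantities $r_0$, $K_P(\theta_0)$ and $\operatorname{col}J(\theta_0)$ do not depend on $\alpha$.

**Theorem 3 (Convergence of training).** *Let $B$ be any preconditioner in Table 1.*

*(a) Let the system be linear. Unless $B$ is block GN, suppose that $\theta_0$ satisfies Assumption 1 or has zero output layers. Let $\lambda$ be the smallest nonzero eigenvalue of $K_P(\theta_0)$. Choose $\tau>2\operatorname{dist}(r_0,\operatorname{col}J(\theta_0))$, or $\tau=0$ if $J(\theta_0)$ is onto. For every sufficiently small $\mu>0$ and all $\alpha\ge\alpha_0(\mu)$,*

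$$\|r_t\|\le\Big(1-\frac\lambda{8b}\Big)^t\|r_0\|$$

*up to and including the first $t$ with $\|r_t\|\le\tau$.*

*(b) In particular, let the system be linear with $\nu\ge1$, and take the widths of Lemma 1. For almost every $\theta_0$, and for $\mu$ and $\alpha$ as in (a),*

$$\|r_t\|\le\Big(1-\frac1{8b}\Big)^t\|r_0\|\qquad\text{for all }t. \tag{7}$$

*(c) Let the system be arbitrary, and use (1) and (6) with $\alpha=1$. Suppose that $r(\theta_*)=0$ and that Assumption 1 and $\nu\ge1$ hold at $\theta_*$. For every sufficiently small $\mu>0$, (7) holds for all $\theta_0$ in a neighborhood of $\theta_*$.*

The proof is in Appendix A.2. In (7), the width, step size and rate are independent of the coupling and the weights. The admissible $\mu$ and $\alpha$, and the neighborhood in (c), may depend on both.

### 4.5 Why Interpolation Does Not Give Accuracy

Overfitting is a documented failure mode of PINNs [13]. For coupled systems, (2) identifies an exact mechanism, related to the averaging over blocks observed in [5].

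**Proposition 1 (Spurious limit).** *For thermoelasticity, use (5) with $g=(1,0)$ and linearize the networks at a $\theta_0$ satisfying Assumption 1. For any weights and any step size $0<\eta<1$, undamped block GN converges geometrically to zero loss. Its limit satisfies*

$$\|\hat T''+f_T\|_{L^2}\ge\max_n\Big|\frac\pi2\cos\pi x_n-\frac{2\pi^2}\gamma\sin2\pi x_n\Big|.$$

*The right side is at least $\pi/2-o(1)$ as $\min_nx_n\to0$.*

*Proof.* Here $V_T=\mathbb R^2$ and $V_u=\mathbb Re_2$. Thus $P_T=I$, $P_u=\operatorname{diag}(0,I)$ and $K_P=\operatorname{diag}(I,2I)$, so the residuals and parameters converge geometrically. At each step the two networks make equal changes to the second residual. In the limit, therefore,

$$\gamma\hat T'(x_n)=\tfrac12f_u(x_n)=2\pi^2\sin2\pi x_n+\tfrac{\gamma\pi}2\cos\pi x_n.$$

The error $e=\hat T-T^*$ vanishes at both ends. Rolle's theorem then gives $|e'(x_n)|\le\|e''\|_{L^2}$, which is the claim. ∎

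### 4.6 A Perron Root Characterizes Robust Accuracy

We now consider collocation sets that control the true residual. Unmarked norms of functions are $L^2$ norms, and $\|h\|_w^2=\sum_iw_i^2\|h_i\|^2$.

**Assumption 2 (Well-posed linear system).** The residual is $\mathcal R[\hat u]=\mathcal A(\hat u-u^*)$ with $u^*-g\in\prod_kX_k$. Each $X_k$ is a closed subspace of $H^s(\Omega)$ containing $\chi C^\infty(\mathbb R^d)$, and $\mathcal A=(\mathcal A_{ik})$ is a bounded bijection from $\prod_kX_k$ to $L^2(\Omega)^M$.

**Assumption 3 (Resolution).** For each $i$, every $h$ in the span of $\mathcal R_i[\hat u]$ and its parameter derivatives at $\theta$ satisfies

$$\tfrac12\|h\|^2\le\frac1N\sum_nh(x_n)^2\le\tfrac32\|h\|^2.$$

These spans are finite-dimensional. By the law of large numbers, independent uniform points almost surely satisfy Assumption 3 at a given $\theta$ for all large $N$. If the residuals are affine in $\gamma$, the spans lie in one finite-dimensional space, so one set of points serves all $\gamma$.

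Let $\mathcal T_k\subset X_k$ be the span of the parameter derivatives of $\hat u_k$, and put $\mathcal T=\prod_k\mathcal T_k$. Define

$$\kappa(w)=\sup_{v\ne0}\frac{\sum_{i,k}w_i^2\|\mathcal A_{ik}v_k\|^2}{\|\mathcal Av\|_w^2},\qquad W_{ij}=\sup_{\mathcal Av=he_j,\ \|h\|=1}\Big(\sum_k\|\mathcal A_{ik}v_k\|^2\Big)^{1/2},$$

where $v$ ranges over $\prod_kX_k$. The number $\kappa(w)\ge1$ is a stable-decomposition constant in the sense of [11]. The entry $W_{ij}$ measures how large the separate terms of equation $i$ can become under a unit forcing of equation $j$. The $M\times M$ *interaction matrix* $W$ depends only on the PDE. Let $\rho(W)$ be its Perron root, and let $W^w$ have entries $w_iW_{ij}/w_j$.

**Theorem 4 (Perron characterization).** *Suppose that Assumption 2 holds.*

*(a) For every architecture and every $\theta$ satisfying Assumption 3, the nonzero eigenvalues of $K_P$ lie in $[1/(3\kappa(w)),\,\Delta]$.*

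*(b) Suppose that $\chi C^\infty(\mathbb R^d)$ is dense in each $X_k$, and fix $w$. Give each network one hidden layer, formed by the first $m$ neurons of an i.i.d. sequence whose law has full support. Almost surely, for all large $m$ and all collocation sets satisfying Assumption 3, the smallest nonzero eigenvalue of $K_P$ is at most $4/\kappa(w)$.*

*(c) For all weights, $\max_{i,j}(W^w_{ij})^2\le\kappa(w)\le\|W^w\|_2^2$. Moreover,*

$$\frac{\rho(W)^2}{M^2}\le\inf_w\kappa(w)\le\rho(W)^2.$$

*If $W$ is positive, with right and left Perron vectors $y$ and $z$, then the weights $w_i^2=z_i/y_i$ give $\kappa(w)\le\rho(W)^2$.*

Part (c) is an operator analogue of Bauer's optimal scaling theorem for matrices [14].

*Proof.* (a) Define $\Sigma:\prod_k\operatorname{col}J_k\to\mathbb R^{MN}$ by $\Sigma a=\sum_ka_k$. Then $K_P=\Sigma\Sigma^*$. Each $a_k$ is the weighted vector of samples of $(\mathcal A_{ik}v_k)_i$ for some $v_k\in\mathcal T_k$. Assumption 3 gives

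$$\sum_k\|a_k\|^2\le\tfrac32\sum_{i,k}w_i^2\|\mathcal A_{ik}v_k\|^2\le\tfrac32\kappa(w)\|\mathcal Av\|_w^2\le3\kappa(w)\|\Sigma a\|^2.$$

Thus $\Sigma$ is injective, and the smallest nonzero eigenvalue of $K_P$ equals

$$\min_{a\ne0}\frac{\|\Sigma a\|^2}{\sum_k\|a_k\|^2}\ge\frac1{3\kappa(w)}. \tag{8}$$

The upper bound is Theorem 1.

(b) The set of $v$ whose quotient in the definition of $\kappa(w)$ exceeds $\frac34\kappa(w)$ is open and nonempty. Finite linear combinations of tanh neurons approximate every smooth function in $C^s$ on compact sets [15]. The set therefore contains a $v$ whose components are $\chi$ times such combinations. Almost surely, the random sequences contain neurons arbitrarily close to these finitely many neurons. Hence the set meets $\mathcal T$ for all large $m$. For a $v$ in the intersection, Assumption 3 bounds the quotient in (8) by $3\cdot4/(3\kappa(w))$.

(c) Taking $\mathcal Av=he_j$ gives $\kappa(w)\ge(W^w_{ij})^2$. For general $\mathcal Av=(h_j)_j$, linearity and the triangle inequality give

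$$w_i\Big(\sum_k\|\mathcal A_{ik}v_k\|^2\Big)^{1/2}\le\sum_jW^w_{ij}\,w_j\|h_j\|,$$

so $\kappa(w)\le\|W^w\|_2^2$. The lower bound on the infimum follows from $\rho(W)=\rho(W^w)\le M\max_{i,j}W^w_{ij}$.

If $W$ is positive and $w_i^2=z_i/y_i$, then $(\sqrt{y_iz_i})_i$ is an eigenvector of both $W^w$ and its transpose, with eigenvalue $\rho(W)$. It is thus a positive eigenvector of $(W^w)^\top W^w$, and the Perron–Frobenius theorem gives $\|W^w\|_2=\rho(W)$. For general $W$, apply this to $W+t\mathbf 1\mathbf 1^\top$ and let $t\downarrow0$. The spectral norm is monotone in nonnegative entries and $\rho$ is continuous, so the upper bound follows. ∎

**Corollary 1 (Accuracy of training).** *In the setting of Theorem 3(a), suppose that Assumption 2 holds and that Assumption 3 holds at $\theta_0$. Let $\mathcal E>\min_{v\in\mathcal T}\|\mathcal R[g+v]\|_w$. For sufficiently small $\mu$ and then sufficiently large $\alpha$, iteration (6) reaches an iterate with $\|\mathcal A(\hat u-u^*)\|_w\le4\mathcal E$ within*

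$$\big\lceil24\,b\,\kappa(w)\log^+(\|r_0\|/\mathcal E)\big\rceil$$

*steps.*

The proof is in Appendix A.3. Since $\mathcal A^{-1}$ is bounded, this controls the $H^s$ error of every field. The next result shows that changing or adapting the blocks cannot remove the dependence on $\kappa(w)$. For fixed preconditioners, the near-optimality of block Jacobi scaling is classical [16].

**Proposition 2 (Lower bound for the block-diagonal class).** *Let $r_{t+1}=(I-K_t)r_t$ with $K_t=JC_tJ^\top$. The matrices $C_t\succeq0$ are block-diagonal across networks and may be chosen adaptively. Assume that $\lambda_{\max}(K_t)\le2-\delta$ for some $\delta\ge0$. Let $r_0$ be a unit eigenvector of $K_P$ with eigenvalue $\lambda>0$. Then $\|r_t\|\le\frac12$ requires*

$$t\ge\max\Big\{\frac1{4\sqrt\lambda},\ \frac\delta{8\lambda}\Big\}.$$

*Proof.* The $k$-th summand of $K_t$ is positive semidefinite, has norm at most $2$, and has range in $\operatorname{col}J_k$. Hence $K_t\preceq2K_P$ and $r_0^\top K_tr_0\le2\lambda$. Put $\omega_j=r_j^\top K_jr_j$. Then $\|r_{j+1}\|^2\le\|r_j\|^2-\delta\omega_j$, so $\omega_j\le2$ and $\delta\sum_j\omega_j\le1$. Cauchy–Schwarz gives

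$$\tfrac12\le\langle r_0,r_0-r_t\rangle=\sum_{j<t}r_0^\top K_jr_j\le\sqrt{2\lambda}\sum_{j<t}\sqrt{\omega_j}.$$

The last sum is at most $\sqrt2\,t$, and at most $\sqrt{t/\delta}$ if $\delta>0$. ∎

For the networks of Theorem 4(b), every fixed weighting has an eigenvalue $0<\lambda\le4M^2/\rho(W)^2$. Halving the residual can then take $\rho(W)/(8M)$ steps, or $\delta\rho(W)^2/(32M^2)$ steps with stability margin $\delta$. Together with Corollary 1, this gives a criterion for any family of systems with fixed $M$ and $S$: a coupling-independent rate for all networks satisfying Assumption 3 is attainable in this class if and only if $\rho(W)$ is bounded.

**Remark 4 (Diagonal preconditioners).** Consider thermoelasticity with equal weights, and suppose that every temperature column of $J$ has a nonzero coupling part. The proof of [9, Proposition 4] shows that $r_0^\top K_tr_0\le C\gamma^{-2}\lambda_{\max}(K_t)$ for every positive diagonal $C_t$ and every unit $r_0$ supported on the heat equation. Our argument uses only a bound of this kind. It therefore raises their adaptive lower bound from $\Omega(\gamma)$ to $\Omega(\gamma^2)$ for every fixed margin $\delta>0$.

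## 5 Results for the Benchmarks

**Theorem 5 (Benchmark spectra and exponents).** *The statements in Table 2 hold, with constants independent of $\gamma$ and $\varepsilon$.*

**Table 2.** Spectra hold at every $\theta$ satisfying Assumption 1 and for all weights, except that EOF uses equal weights. For NP+P, $\kappa$ refers to the linearization at the exact solution. We take $X_k=H^2\cap H_0^1$, and a dash means that no claim is made.

| System | Spectrum of $K_P$ | $\kappa$, equal weights | $\inf_w\kappa(w)$ | Weights attaining this order |
|---|---|---|---|---|
| Thermoelasticity | $\{1,2\}$ | $\Theta(\gamma^2)$ | $\Theta(1)$ | $(\gamma,1)$ |
| RD | $\{1,2,3\}$ | $\le30$ | $\Theta(1)$ | equal |
| NP+P, fields $c_\pm,\phi$ | in $[1,3]$ | $\Theta(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-2})$ | $(1,1,1/\varepsilon)$ |
| NP+P, fields $\log c_\pm\pm\phi,\ \phi$ | — | $\Theta(1)$ | $\Theta(1)$ | equal |
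| EOF | in $[\frac{3-\sqrt5}2,3]$ | — | — | — |

The proof is in Appendix A.4. Polynomials vanishing at both ends are dense in $H^2\cap H_0^1$, so Theorem 4(b) applies. The orders of $\kappa$ are thus those of the condition number of $K_P$ on its range, for sufficiently wide networks satisfying Assumption 3. For EOF, the upper bound $3$ is strictly below $S=4$.

## 6 Discussion

**The role of loss weights.** Under interpolation with $\nu\ge1$, weights have little effect on the spectrum, but the limit may be wrong. Once collocation controls the true residual, weights matter even with exact GN blocks. They remove a factor $\gamma^2$ for thermoelasticity, while RD does not need them.

**The NP+P obstruction.** Park et al. suggest boundary-layer approximation and the error of the linearized dynamics as causes of the degradation that remains in their NP+P experiments. Theorem 5 exhibits an obstruction that persists in the linearized problem with arbitrarily expressive networks. No fixed weighting removes it. It disappears when the networks represent electrochemical potentials, the classical variables behind the Slotboom transformation [17].

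**Limitations.** Theorem 3(a) and (b) use a large output scale, so the hidden features move little. For nonlinear PDEs our convergence result is local. The Kronecker preconditioners use current GN statistics, and we do not analyze SOAP's running averages or momentum. Their lower bound comes from the output layer, at a width larger than that used in the experiments of [9], and the SOAP constant grows with network size. Proposition 2 concerns worst-case initial residuals under linearized, momentum-free dynamics with fixed weights. We report no experiments.

## 7 Conclusion

The bound $\lambda_{\max}(K_P)\le S$ sharpens to an exact description of the spectrum for interpolating networks, with optimal limits $\nu$ and $\Delta$. Two-sided bounds extend to Kronecker-structured preconditioners and give a coupling-independent training rate when $\nu\ge1$. When collocation resolves the residual, the attainable rate is instead governed by $\rho(W)$, which shows whether loss weights suffice or the fields should be chosen differently. Time-dependent weights and global convergence for nonlinear systems are not covered here.

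## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

[2] S. Wang, X. Yu, P. Perdikaris. When and why PINNs fail to train: a neural tangent kernel perspective. *J. Comput. Phys.* 449, 2022.

[3] V. Gupta, T. Koren, Y. Singer. Shampoo: preconditioned stochastic tensor optimization. *ICML*, 2018.

[4] N. Vyas et al. SOAP: improving and stabilizing Shampoo using Adam. arXiv:2409.11321.

[5] R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. *NeurIPS*, 2020.

[6] X. Xu et al. Convergence analysis of natural gradient descent for over-parameterized physics-informed neural networks. arXiv:2408.00573.

[7] K. Riedl, J. Sirignano, K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.

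[8] A two-level Gauss–Newton method for the distributed neural approximation of partial differential equations. arXiv:2612.06876.

[9] Y. Park, J. Kim, J. Hong. Coupling-robust accuracy in multiphysics physics-informed neural networks via Kronecker-preconditioned optimization. arXiv:2605.23391.

[10] T. George, C. Laurent, X. Bouthillier, N. Ballas, P. Vincent. Fast approximate natural gradient descent in a Kronecker-factored eigenbasis. *NeurIPS*, 2018.

[11] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Rev.* 34, 1992.

[12] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[13] N. T. Andersen, T. Matsubara. PINNs failure modes are overfitting. arXiv:2605.30910.

[14] F. L. Bauer. Optimally scaled matrices. *Numer. Math.* 5, 1963.

[15] K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

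[16] J. Demmel. The condition number of equivalence transformations that block diagonalize matrix pencils. *SIAM J. Numer. Anal.* 20, 1983.

[17] J. W. Slotboom. Computer-aided two-dimensional analysis of bipolar transistors. *IEEE Trans. Electron Devices* 20, 1973.

[18] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numer.* 8, 1999.

[19] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

## Appendix A Proofs

### A.1 Proof of Lemma 1

We use a standard differentiation argument [18]. Let $\ell$ be a linear functional of the jets at $x_1,\dots,x_N$ that annihilates $\tanh(\omega\cdot x+\beta)$ for all $\omega$ and $\beta$. Differentiating in $\omega$ at zero gives $\tanh^{(|\sigma|)}(\beta)\,\ell(x^\sigma)=0$ for every multi-index $\sigma$. No derivative of tanh vanishes identically, so $\ell$ annihilates all polynomials. Hermite interpolation then gives $\ell=0$. Consequently, some $qN$ neurons have linearly independent jets.

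In a deeper network, let each earlier hidden layer apply tanh to the $d$ coordinates separately, leaving its other neurons unused. The resulting change of variables is a diffeomorphism onto its image. It keeps the points distinct and acts invertibly on jets, and multiplication by $\chi$ is also invertible on jets. A $qN\times qN$ minor of the map in Assumption 1 is therefore a real-analytic function of $\theta_k$ that is not identically zero. Its zero set has measure zero. ∎

### A.2 Proof of Theorem 3

The following lemma bounds path length by the decrease in the residual, in the manner of [19].

**Lemma 2 (Damped descent).** *Let $r(z)$ have Jacobian $J(z)$, let $B(z)\succeq0$, and put $K_\mu=J(B+\mu I)^{-1}J^\top$. Fix $0<a\le b$ and $\tau\ge0$. On the closed ball of radius $4\|r_0\|/\sqrt{a\mu}$ about $z_0$, assume that*

1. *$J$ is $\beta$-Lipschitz, with $2\beta\|r_0\|\le b\mu$;*
2. *$K_\mu\preceq bI$;*
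3. *$r^\top K_\mu r\ge a\|r\|^2$ whenever $\|r\|>\tau$.*

*Then $z_{t+1}=z_t-b^{-1}(B+\mu I)^{-1}J^\top r_t$ satisfies $\|r_t\|\le(1-\frac a{4b})^t\|r_0\|$ up to and including the first $t$ with $\|r_t\|\le\tau$.*

*Proof.* We prove the claim by induction, together with

$$\|z_t-z_0\|\le\frac{4(\|r_0\|-\|r_t\|)}{\sqrt{a\mu}}. \tag{9}$$

Suppose that $\|r_t\|>\tau$. Put $h=z_{t+1}-z_t$ and $\omega=r_t^\top K_\mu r_t$, so that $a\|r_t\|^2\le\omega\le b\|r_t\|^2$. We have

$$\mu\|h\|^2\le h^\top(B+\mu I)h=\omega/b^2.$$

In particular $\|h\|\le\|r_t\|/\sqrt{a\mu}$, and (9) places $z_{t+1}$ in the ball. Condition 2 gives $\|r_t+Jh\|^2\le\|r_t\|^2-\omega/b$. By Taylor's theorem and condition 1,

$$\|r_{t+1}\|\le\|r_t\|-\frac\omega{2b\|r_t\|}+\frac{\beta\omega}{2b^2\mu}\le\|r_t\|-\frac\omega{4b\|r_t\|}\le\Big(1-\frac a{4b}\Big)\|r_t\|.$$

Finally,

$$\|h\|\le\frac{\sqrt\omega}{b\sqrt\mu}\le\frac\omega{b\|r_t\|\sqrt{a\mu}}\le\frac{4(\|r_t\|-\|r_{t+1}\|)}{\sqrt{a\mu}},$$

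which proves (9) at $t+1$. ∎

*Part (a).* In the variable $z=\alpha(\theta-\theta_0)$, the Jacobian is divided by $\alpha$ and $B$ by $\alpha^2$. Thus (6) becomes the iteration of Lemma 2. Since the system is linear, the Jacobian in $z$ is the Jacobian for $\alpha=1$ evaluated at $\theta_0+z/\alpha$. On each fixed ball it has Lipschitz constant $O(1/\alpha)$, and

$$J(z)=J(0)+O(1/\alpha),\qquad r(z)=r_0+J(0)z+O(1/\alpha). \tag{10}$$

Let $\underline J_k$ be $J_k$ for block GN, and its output-layer part otherwise. Set

$$\underline K_\mu=\sum_k\underline J_k(\underline J_k^\top\underline J_k+\mu I)^{-1}\underline J_k^\top.$$

This matrix depends continuously on $J$, and $K_\mu\succeq\underline K_\mu$ as in the proof of Theorem 2.

At $z=0$ we have $\operatorname{col}\underline J_k=\operatorname{col}J_k$. Indeed, under Assumption 1 both spaces equal the right side of (4), and with zero output layers the hidden-layer columns vanish. Let $\Pi$ project onto $\operatorname{col}J(0)$. If $3\mu$ is at most every nonzero squared singular value of the matrices $\underline J_k(0)$, then

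$$\underline K_\mu(0)\succeq\tfrac34K_P(\theta_0)\succeq\tfrac34\lambda\Pi.$$

Fix such a $\mu$ and take $a=\lambda/2\le b$. The ball in Lemma 2 is then independent of $\alpha$. Condition 2 is Theorem 2, and condition 1 holds for large $\alpha$. By (10), for large $\alpha$ we also have

$$\|\underline K_\mu(z)-\underline K_\mu(0)\|\le\lambda/16,\qquad\|(I-\Pi)r(z)\|\le\tau/2$$

throughout the ball. If $J(0)$ is onto, the second inequality holds with $\tau=0$ because $\Pi=I$. Whenever $\|r\|>\tau$, it follows that $\|\Pi r\|^2\ge\frac34\|r\|^2$ and

$$r^\top K_\mu r\ge\big(\tfrac9{16}-\tfrac1{16}\big)\lambda\|r\|^2=a\|r\|^2.$$

This is condition 3, and Lemma 2 applies.

*Part (b).* By Lemma 1 and Theorem 1, $K_P(\theta_0)\succeq I$ for almost every $\theta_0$. Then $J(\theta_0)$ is onto and $\lambda\ge1$.

*Part (c).* For small $\mu$, the same argument gives $\underline K_\mu(\theta_*)\succeq\frac34I$. On some ball about $\theta_*$, we therefore have $\frac12I\preceq K_\mu\preceq bI$, and $J$ is Lipschitz. Since $r_0\to0$ as $\theta_0\to\theta_*$, Lemma 2 applies with $a=\frac12$ and $\tau=0$ for $\theta_0$ close enough to $\theta_*$. ∎

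### A.3 Proof of Corollary 1

Assumption 3 gives $\operatorname{dist}(r_0,\operatorname{col}J(\theta_0))<\sqrt{3/2}\,\mathcal E$, so we may take $\tau=\sqrt6\,\mathcal E$. Theorem 4(a) gives $\lambda\ge1/(3\kappa(w))$. By Theorem 3(a), $\|r_t\|\le\tau$ is reached within the stated number of steps.

This iterate lies in the fixed ball of Appendix A.2. By Taylor's theorem, $\hat u=g+v+O(1/\alpha)$ in $C^s(\overline\Omega)$ for some $v\in\mathcal T$. Applying Assumption 3 to $\mathcal R[g+v]$ gives

$$\|\mathcal R[\hat u]\|_w\le\sqrt2\,\tau+O(1/\alpha)=\sqrt{12}\,\mathcal E+O(1/\alpha),$$

which is at most $4\mathcal E$ for large $\alpha$. ∎

### A.4 Proof of Theorem 5

*Thermoelasticity.* The spectrum was computed in Proposition 1. A forcing of the second equation leaves $T=0$. A forcing of the first gives $u''=\gamma T'$, and the inequality $\|T'\|\le\|T''\|/\pi$ is sharp. Hence

$$W=\begin{pmatrix}1&0\\\sqrt2\gamma/\pi&1\end{pmatrix},$$

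and Theorem 4(c) gives both orders.

*Reaction–diffusion.* We have $V_A=\operatorname{span}(e_1,e_2)$, $V_B=\operatorname{span}(e_2,e_1+\gamma e_3)$ and $V_C=\operatorname{span}(e_2,e_3)$. Each block of (2) is $\operatorname{diag}(1,3,1)$ plus a rank-one projector in $\operatorname{span}(e_1,e_3)$. Its eigenvalues are $1,2,3$.

On the sine mode with $\sigma=m^2\pi^2$, the operator acts as $\sigma I+Q$. Dividing each column by its diagonal entry gives a matrix whose columns have norm at most $\sqrt2$ and whose determinant is

$$1-\frac\gamma{(\sigma+\gamma)(\sigma+1+\gamma)}-\frac\gamma{(\sigma+1+\gamma)(\sigma+1)}\ge1-\frac2{1+\pi^2}>0.8.$$

The Gram matrix of the unit-normalized columns thus has determinant at least $0.08$ and trace $3$. The product of its two largest eigenvalues is at most $9/4$, so the smallest exceeds $1/30$. Parseval's identity gives Assumption 2 and $\kappa(\mathbf 1)\le30$.

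*EOF.* Label the rows $P,+,-$ for the Poisson and transport equations, and $x,y,\mathrm{div}$ for the flow equations. Then $V_{c_\pm}=\operatorname{span}(e_\pm,e_P+e_x)$ and $V_{\mathrm{flow}}=\operatorname{span}(e_x,e_y,e_{\mathrm{div}})$. The sum of these three projectors is $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ on $\operatorname{span}(e_P,e_x)$ and the identity on its complement. Its smallest eigenvalue is $(3-\sqrt5)/2$, and the projector for $\phi$ can only increase it. At most three networks enter any row.

*NP+P, spectrum.* At every state, $V_{c_+}=\operatorname{span}(e_1,e_3)$ and $V_{c_-}=\operatorname{span}(e_2,e_3)$. Thus $\nu\ge1$ and $\Delta=3$.

*NP+P, linearization.* From now on $\phi$ and $c_\pm$ denote the exact solution, and $C$ denotes constants independent of $\varepsilon$. The maximum principle gives $0\le\phi\le1$. Hence $\phi$ is convex and nonincreasing, and $x|\phi'(x)|\le\phi(0)-\phi(x)\le1$. Using this at $x=\varepsilon$, together with $\phi''\le2\sinh(1)/\varepsilon^2$, gives $|\phi'|\le C/\varepsilon$. Consequently,

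$$\|(c_\pm\psi')'\|\le C\big(\|\psi''\|+\varepsilon^{-1}\|\psi'\|\big). \tag{11}$$

Let $(n_+,n_-,\psi)$ perturb $(c_+,c_-,\phi)$. Write $n_\pm=c_\pm(\xi_\pm\mp\psi)$ and $\sigma=c_++c_-\in[2,2\cosh1]$. Since $c_\pm'=\mp c_\pm\phi'$, the linearized system with forcing $(h_+,h_-,h_3)$ becomes

$$(c_\pm\xi_\pm')'=h_\pm,\qquad\varepsilon^2\psi''-\sigma\psi+c_+\xi_+-c_-\xi_-=h_3. \tag{12}$$

It is triangular with invertible diagonal operators, so Assumption 2 holds. In the original fields, the separate terms of the first two equations are $\pm(c_\pm\psi')'$ and $h_\pm\mp(c_\pm\psi')'$. Those of the third are $n_+$, $-n_-$ and $\varepsilon^2\psi''$.

*Unit forcing of the third equation.* Here $\xi_\pm=0$. Testing with $\psi$ and then using the equation gives

$$\|\psi\|+\varepsilon\|\psi'\|+\varepsilon^2\|\psi''\|\le C.$$

By (11), $W_{13},W_{23}\le C\varepsilon^{-2}$, and also $W_{33}\le C$. Conversely, take $\psi=\sin m\pi x$ and let $m\to\infty$. The second derivatives dominate and $c_+\ge e^{-1}$, so

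$$W_{13}\ge\liminf_{m\to\infty}\frac{\|(c_+\psi')'\|}{\|\varepsilon^2\psi''-\sigma\psi\|}\ge e^{-1}\varepsilon^{-2}.$$

*Unit forcing of the first or second equation.* Each $\xi_\pm'$ vanishes somewhere, so $|c_\pm\xi_\pm'|\le1$ and $|\xi_\pm(x)|\le Cx$. Put $y=(c_+\xi_+-c_-\xi_-)/\sigma$. This function vanishes at both ends, and $x|\phi'(x)|\le1$ implies $|y'|\le C$. The third equation reads $\varepsilon^2\psi''=\sigma(\psi-y)$. Multiplying by $\psi''/\sigma$ and integrating by parts gives

$$\varepsilon^2\int\frac{(\psi'')^2}\sigma+\|\psi'\|^2=\int y'\psi'.$$

Thus $\|\psi\|+\|\psi'\|+\varepsilon\|\psi''\|\le C$. For $i,j\in\{1,2\}$, we obtain $W_{ij}\le C/\varepsilon$ from (11), and also $W_{3j}\le C$.

For a lower bound, take $h_+=1$ and $h_-=h_3=0$. Then $\xi_-=0$ and $c_+\xi_+'=x-x_0$ for some $x_0$. Since $c_+\le1$,

$$\|\xi_+\|\ge-\int\xi_+=\int c_+(\xi_+')^2\ge\int(x-x_0)^2\ge\frac1{12}.$$

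The identity $\xi_+=n_+/c_++n_-/c_-$ now gives $W_{31}\ge1/C$.

*NP+P, orders.* By Theorem 4(c), these estimates give $\kappa(\mathbf 1)=\Theta(\varepsilon^{-4})$. For all weights,

$$\kappa(w)\ge W^w_{13}W^w_{31}=W_{13}W_{31}\ge\varepsilon^{-2}/C.$$

For $w=(1,1,1/\varepsilon)$, every entry of $W^w$ is at most $C/\varepsilon$, so this order is attained.

Finally, if the fields are $\log c_\pm\pm\phi$ and $\phi$, their perturbations are $\xi_\pm$ and $\psi$. The separate terms in (12) are then $h_\pm$, $\pm c_\pm\xi_\pm$, and

$$\varepsilon^2\psi''-\sigma\psi=h_3-c_+\xi_++c_-\xi_-.$$

Each has norm at most $C$ under a unit forcing. All entries of $W$ are therefore bounded, and $\kappa(\mathbf 1)=\Theta(1)$. ∎
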